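# A short proof of the identification theorem for causally interpretable meta-analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Dahabreh, Petito, Robertson, Hernán and Steingrimsson showed that several randomized trials identify the average treatment effect in a target population when conditional treatment effects are transportable. They obtained a standardization formula and a weighting formula, for one trial and for the pooled trials, in four derivations. We prove all four formulas from one identity, which holds at each covariate value and is read off from the definition of a conditional mean. Pooling needs no further probability calculation, because the pooled weight is an average of the single-trial weights. The argument allows arbitrary covariates and trial-specific assignment mechanisms. It also gives the later versions of the theorem with weaker overlap and general trial weights.

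## Introduction

Decisions about treatment usually concern a population that none of the available trials sampled. Dahabreh et al. [1] gave conditions under which trial data, together with covariate data from that population, identify its average treatment effect. Their theorem expresses the effect both as a standardized mean difference and as a weighted mean of trial outcomes. It requires only that conditional treatment *effects* agree across populations. Outcome levels and assignment probabilities may differ from trial to trial, so the trials cannot be analyzed as if they were one.

An example shows how they are combined instead. Suppose that one covariate stratum contains 80 members of the target population, a trial with arms of sizes 5 and 5, and a trial with arms of sizes 20 and 10. Used alone, each arm must stand in for all 80 people, so the weights are (16, 16) in the first trial and (4, 8) in the second. The pooled weights of [1] are (4, 4) and (3, 6). These are the single-trial weights multiplied by 1/4 and 3/4, the trials' shares of the 40 participants. If each trial recovers the effect in the stratum, then so does this average.

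In this paper, we turn that observation into a complete proof. The shares vary across strata, so we keep the covariates fixed until the last step. We state the results for one trial and for all the trials, and then weaken the conditions. The whole proof of the theorem is in eAppendix A.

## Data and causal quantity of interest

Let $S=0$ indicate the target population and $S=s\in\mathcal S=\{1,\dots,m\}$ indicate trial $s$. Baseline covariates $X$, of any type, are observed for everyone. The assigned treatment $Z$, in a finite set $\mathcal Z$, and the real outcome $Y$ are observed in the trials. Probabilities refer to the law of the combined data. The relative sizes of its parts are arbitrary, as in the biased sampling model of [1], with $\pi=\Pr[S=0]>0$.

Write $Y^a$ for the potential outcome under assignment to $a$. Fix two distinct treatments $z,z'$ and put $D=Y^z-Y^{z'}$. The quantity of interest is
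$$\Delta=\mathrm E[D\mid S=0].$$
We use the following functions of $X$, omitting their argument:
$$p_s=\Pr[S=s\mid X],\qquad \delta_s=\mathrm E[D\mid X,S=s]\qquad(s=0,\dots,m),$$
$$\tau_s=\mathrm E[Y\mid X,S=s,Z=z]-\mathrm E[Y\mid X,S=s,Z=z']\qquad(s\in\mathcal S).$$
We take $\Delta$ and the conditional means in the conditions below to be finite. Statements about functions of $X$ hold almost surely, and $I(\cdot)$ denotes an indicator.

## Identification using one trial

### Identifiability conditions

For a trial $s$, the conditions of [1] are as follows, with $a$ ranging over $\mathcal Z$.

*A1. Consistency:* $Y=Y^a$ whenever $Z=a$.

*A2. Mean exchangeability over assignment:* $\mathrm E[Y^a\mid X,S=s,Z=a]=\mathrm E[Y^a\mid X,S=s]$ where $p_s>0$.

*A3. Positivity of assignment:* $\Pr[Z=a\mid X,S=s]>0$ where $p_s>0$.

*A4. Exchangeability in measure:* $\delta_s=\delta_0$ where $p_0>0$.

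*A5. Positivity of participation:* $p_s>0$ where $p_0>0$.

### Identification

Under *A1* through *A5*,
$$\Delta=\mathrm E[\tau_s\mid S=0].\tag{1}$$
For the weighting formula, let $\omega=0$ in the target population and, in the trials, let
$$\omega=\frac{I(Z=z)}{\Pr[Z=z\mid X,S]}-\frac{I(Z=z')}{\Pr[Z=z'\mid X,S]}.$$
Then
$$\Delta=\frac1\pi\,\mathrm E[W_sY],\qquad W_s=I(S=s)\,\frac{p_0}{p_s}\,\omega.\tag{2}$$
In [1], both probabilities in $p_0/p_s$ are further conditioned on $S\in\{0,s\}$, which leaves the ratio unchanged.

Here and below, weights are zero where $p_0=0$, and a weighting formula is asserted whenever its expectation exists. This proviso is implicit in [1]. It is automatic for bounded outcomes and cannot be dropped in general (eAppendix C).

## Identification using all the trials

### Identifiability conditions

Conditions *B1* through *B5* are conditions *A1* through *A5* imposed on every $s\in\mathcal S$.

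### Observed data implications

Under *B1* through *B5*, the trials have a common conditional mean difference:
$$\tau_1=\dots=\tau_m\equiv\tau\qquad\text{where }p_0>0.\tag{3}$$

### Identification

Under the same conditions,
$$\Delta=\mathrm E[\tau\mid S=0]\tag{4}$$
and
$$\Delta=\frac1\pi\,\mathrm E[WY],\qquad W=\frac{p_0}{1-p_0}\,\omega.\tag{5}$$
Displays (1) through (5) make up the identification theorem of [1], given there as Propositions 1 through 4.

The link between (2) and (5) is algebraic. Where $p_0>0$, summing $p_sW_s=I(S=s)\,p_0\,\omega$ over the trials and dividing by $1-p_0=\sum_{s\in\mathcal S}p_s>0$ gives
$$W=\sum_{s\in\mathcal S}q_sW_s,\qquad q_s=\frac{p_s}{1-p_0},\qquad\sum_{s\in\mathcal S}q_s=1.\tag{6}$$
We show that each $W_sY$ has the same conditional mean given $X$ as $I(S=0)D$. By (6), so does $WY$.

### Weakening positivity condition *B5*

Any coefficients that depend only on $X$ and sum to one can replace the $q_s$, and a trial matters only where its coefficient is nonzero. Thus (4) and (5) remain valid if the trials cover the target population jointly, meaning $p_0<1$, and *B4* holds for trial $s$ where $p_0p_s>0$. In that case $\tau$ is the common value of $\tau_s$ among trials with $p_s>0$. We may also multiply $W$ by any $h(X,S)$ with $\mathrm E[h(X,S)\mid X,S\in\mathcal S]=1$. These extensions are known [2, 3], and eAppendix B obtains them from the same argument.

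## Departures from exchangeability in measure

Suppose that all the conditions except *B4* hold, and let $u_s=\delta_0-\delta_s$ be the bias functions of [1]. If $WY$ is integrable, eAppendix B also gives
$$\Delta=\frac1\pi\,\mathrm E[WY]+\mathrm E\Big[\sum_{s\in\mathcal S}q_su_s\,\Big|\,S=0\Big].\tag{7}$$
A sensitivity analysis for (5) therefore depends on the $m$ bias functions only through their average $\sum_sq_su_s$.

## Discussion

The closest work is the original proof [1, eAppendix B]. It passes from (1) to (2) through eight equalities between nested expectations. Since $X$ has by then been integrated out, (2) cannot be averaged with the covariate-dependent coefficients $q_s$, and (5) receives a separate derivation. That derivation writes each $\tau_s$ as a conditional mean of $\omega Y$, uses (3) to pass to a conditional mean in the merged trials, and repeats the transfer between populations. Our proof replaces the first calculation by the definition of a conditional mean and the second by (6). It never conditions on membership in the merged trials.

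The theorem is restated in [2, Theorem 4], with a remark that overlap can be relaxed. Su et al. [3, Lemma 1] state it with joint overlap and the multiplier $h$, and Shi et al. [4] use the standardization formula under joint overlap. We know of no shorter complete proof than the one below. Our line-by-line comparison, however, is with [1]; for [2] and [3] we have compared statements and have not examined the appendices.

The ingredients are classical. Inverse probability weighting goes back to Horvitz and Thompson [5], and cancellation within covariate strata is the textbook proof of its equivalence with standardization [6, Chapter 2]. Inverse odds weights for transporting trial results are described by Westreich et al. [7]. Combining importance weights with point-dependent coefficients that sum to one is the multiple importance sampling of Veach and Guibas [8], and the $q_s$ correspond to their balance heuristic. Our contribution is to arrange the proof around this device, so that one conditional identity yields all the formulas.

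## eAppendix A. Proof of the identification results

We compute $\mathrm E[\,\cdot\mid X]$ under the conditional distribution given $X$, so functions of $X$ act as constants. Apart from linearity, we use two facts. One is that $\mathrm E[V]=\mathrm E\big[\mathrm E[V\mid X]\big]$ whenever $\mathrm E[V]$ exists. The other is the definition of a conditional mean given an event $C$:
$$\mathrm E[I(C)V\mid X]=\Pr[C\mid X]\;\mathrm E[V\mid X,C].\tag{A.1}$$

### One trial

**Proposition 1.** *Suppose that A1 through A5 hold for trial $s$. Then $\tau_s=\delta_0$ where $p_0>0$, and the variables*
$$W_sY,\qquad I(S=0)\,\tau_s,\qquad I(S=0)\,D$$
*have the same conditional mean given $X$. Consequently, (1) and (2) hold.*

*Proof:* Where $p_0=0$ all three variables vanish, so fix $X$ with $p_0>0$. By *A3* and *A5*, each arm $C_a=\{S=s,Z=a\}$ has $\Pr[C_a\mid X]=p_s\Pr[Z=a\mid X,S=s]>0$, and
$$W_s=p_0\left(\frac{I(C_z)}{\Pr[C_z\mid X]}-\frac{I(C_{z'})}{\Pr[C_{z'}\mid X]}\right).$$
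By (A.1), the three conditional means are $p_0\tau_s$, $p_0\tau_s$ and $p_0\delta_0$.

By *A1* and *A2*, $\mathrm E[Y\mid X,C_a]=\mathrm E[Y^a\mid X,C_a]=\mathrm E[Y^a\mid X,S=s]$. Hence $\tau_s=\delta_s$, which is $\delta_0$ by *A4*, and the three means agree. Take expectations and divide by $\pi$. ∎

### All the trials

**Proposition 2.** *Under B1 through B5, (3), (4) and (5) hold.*

*Proof:* Every $\tau_s$ equals $\delta_0$ where $p_0>0$, which gives (3) and turns (1) into (4). By (6) and Proposition 1, at those values of $X$,
$$\mathrm E[WY\mid X]=\sum_{s\in\mathcal S}q_s\,\mathrm E[W_sY\mid X]=\mathrm E[I(S=0)D\mid X].$$
Both ends vanish where $p_0=0$. Take expectations and divide by $\pi$. ∎

**Remark.** The first paragraph of the proof of Proposition 1 obtains $\mathrm E[W_sY\mid X]=\mathrm E[I(S=0)\tau_s\mid X]$ from positivity alone. So the right-hand sides of (1) and (2) agree under *A3* and *A5*. By (6), those of (4) and (5) agree under *B3*, *B5* and (3), the last being needed to define $\tau$. This recovers the non-causal statements in Propositions 2 and 4 of [1].

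## eAppendix B. Weaker conditions

Let $c_1,\dots,c_m$ be real functions of $X$ that sum to one where $p_0>0$. In the sums below, omit the terms with $p_0c_s=0$. Put $W_c=\sum_sc_sW_s$ and $u_s=\delta_0-\delta_s$.

**Proposition 3.** *Suppose that, for each trial $s$, conditions A1, A2, A3 and A5 hold at the covariate values where $p_0c_s\ne0$. Then*
$$\Delta=\mathrm E\Big[\sum_sc_s(\tau_s+u_s)\,\Big|\,S=0\Big].$$
*If $W_cY$ is integrable, then also*
$$\Delta=\frac1\pi\,\mathrm E[W_cY]+\mathrm E\Big[\sum_sc_su_s\,\Big|\,S=0\Big].$$

*Proof:* Where $p_0c_s\neq0$, the proof of Proposition 1, stopped before the use of *A4*, gives $\mathrm E[W_sY\mid X]=p_0\tau_s$ and $\tau_s+u_s=\delta_0$. Multiplying by $c_s$ and summing,
$$p_0\delta_0=p_0\sum_sc_s(\tau_s+u_s)=\mathrm E[W_cY\mid X]+p_0\sum_sc_su_s.$$
Take expectations and divide by $\pi$. ∎

**Remark.** The choice $c_s=q_s$ requires only $p_0<1$. It gives $W_c=W$, because $I(S=s)=0$ almost surely where $p_s=0$, and so proves (7). The choice $c_s=q_sh(X,s)$ gives $W_c=h(X,S)W$. With $u_s=0$ where $p_0p_s>0$, this is Lemma 1 of [3].

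## eAppendix C. Existence of the weighted expectations

The expression for $W_s$ in the proof of Proposition 1 gives $\mathrm E[\,|W_s|\mid X]=2p_0$. By (6), $\mathrm E|W|\le2\pi$ as well as $\mathrm E|W_s|=2\pi$. The expectations in (2) and (5) therefore exist when $Y$ is bounded.

Integrability of the outcomes is not enough. Take $m=1$ and $\pi=1/2$, assign $z$ or $z'$ by a fair coin, and for $k=1,2,\dots$ let
$$\Pr[X=k\mid S=0]=2^{-k},\qquad\Pr[X=k\mid S=1]=3\cdot4^{-k},\qquad Y=Y^z=Y^{z'}=2^XI(S=1).$$
All the identifiability conditions hold, $\mathrm E|Y|=3/2$, and (4) correctly gives $\Delta=0$. However, $WY$ takes each of the values $\pm\frac23\,4^k$ with probability $\frac34\,4^{-k}$. Its positive and negative parts both have infinite mean, so the expectation in (5) is undefined.
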